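\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}

\DeclareMathSymbol{\downset}{\mathopen}{symbols}{"23}
\newcommand{\nO}{\mathrm{O}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\binsum}[2]{\binom{#1}{\downset #2}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\begin{frontmatter}
\title{On rectangular permanents without commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

Let $A=(a_{ij})$ be an $m\times n$ matrix over a semiring, with $m\le n$, and
write $[n]\doteq\{1,2,\ldots,n\}$. The {\em permanent} of $A$ is
\[
 \per A\;\doteq\;\sum_\sigma a_{1\sigma(1)}\,a_{2\sigma(2)}\cdots a_{m\sigma(m)}\;,
\]
with one term for each injection $\sigma\colon[m]\to[n]$. Bj\"orklund,
Husfeldt, Kaski, and Koivisto \cite{BHKK} evaluate it with
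$2^m\mathrm{poly}(n)$ operations when multiplication commutes. For arbitrary
rings they split the rows into two halves and meet in the middle, at a cost
of $2^{\nO(m)}(n/m)^{m/2}$ operations. Their bound for arbitrary semirings
has $m$ in place of $m/2$.

This note improves both noncommutative bounds for rectangular matrices. In
rings, when $m$ and $n/m$ are large, we lower the exponent from $m/2$ to
$0.357\,m$ and show that no arithmetic circuit reaches $0.318\,m$. The
algorithm uses no fast matrix multiplication. It draws the coincidences
between column indices as chords of a circle, compresses pairs of crossing
chords, and sweeps the circle in the better of two perpendicular directions.
In semirings, a much simpler argument matches the old bound for rings up to
a quasipolynomial factor.

As in \cite{BHKK}, {\em time} counts arithmetic operations on semiring
elements, and $\binsum{n}{r}$ is the number of subsets of $[n]$ with at most
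$r$ elements. Our algorithms are straight-line programs that do not depend on
the semiring or ring. Their time bounds also bound their space.

\begin{thm}\label{thm:main}
Let $\gamma\doteq(10+\sqrt2)/32=0.35669\ldots$\,. For $2\le m\le n$, the
permanent of an $m\times n$ matrix can be evaluated
\begin{enumerate}
\item[(i)] in every semiring in time
$n^{\nO(\log m)}\binsum{n}{\lceil m/2\rceil}$; and
\item[(ii)] in every ring, for each fixed $\epsilon>0$, in time
$2^{\nO(m)}\,(n/m)^{(\gamma+\epsilon)m+7}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
Let $m\ge2$ and $n\ge 2m$. Over any field, an arithmetic circuit that computes
the permanent of an $m\times n$ matrix of noncommuting variables has at least
$2^{-\nO(\sqrt m\log m)}\,(n/m)^{m/\pi-\sqrt m}$ product gates.
\end{thm}

Thus, as $m$ and $n/m$ both tend to infinity, the best straight-line program
for arbitrary rings has length $(n/m)^{cm}$ with
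$1/\pi-o(1)\le c\le\gamma+o(1)$. The constant hidden in
Theorem~\ref{thm:main}(ii) depends on $\epsilon$ and is very large, so that
part is an improvement only once $m$ and $n/m$ exceed suitable constants.

The bounds of \cite{BHKK} are $\nO\big(m\binsum nm\big)$ in semirings and
$\nO\big(m\binsum n{m/2}\big)$ in rings. For semirings, Kaski, Koivisto, and
Korhonen \cite{KKK} later obtained $n^{m/2+\nO(1)}$.
Theorem~\ref{thm:main}(i) is exponentially better than both semiring bounds
whenever $m/n$ tends to a constant strictly between $0$ and $1$. For rings,
the closest work we know is that of Bj\"orklund, Kaski, and Kowalik
\cite{BKK}, who sum over triples of disjoint sets of fixed total size $m$ in
time $n^{0.4548m+\nO(1)}$ by fast matrix multiplication. A three-way split
in the manner of Ne\v{s}et\v{r}il and Poljak \cite{NP} can be pushed to the
exponent $\omega m/6$, where $\omega$ is the matrix multiplication exponent.
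Even the recent bound $\omega\le9/4$ over the complex numbers \cite{MM} then
gives only $3m/8$, which exceeds $\gamma m$. The algorithms of Curticapean
\cite{Curticapean} and of Yao, Wang, and Liu \cite{YWL}, which beat $2^n$ for
square matrices, reorder the rows and so need commutativity. Our main tool
comes from the refutation of the Exponential Time Hypothesis in
\cite{Claude}, in the division-free form given by Gaspers \cite{Gaspers}. The
recursion used there merges factors that are not adjacent in the product, so
it too needs commutativity; the sweep is our replacement for it. Lower bounds
with exponent $\Omega(m)$ follow from the work of Raz \cite{Raz}, who also
reports independent exponential bounds by Liu and by Sra.
Theorem~\ref{thm:lower} refines Raz's argument, whose Lemma~5.2 yields the
constant $1/6$ where we obtain $1/\pi$.

\medskip

We treat semirings first. Put $p\doteq\lfloor m/2\rfloor$ and
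$q\doteq\lceil m/2\rceil$. For column sets $P$ and $Q$ of these sizes, let
$f(P)$ be the permanent of the first $p$ rows on $P$, and $g(Q)$ that of the
last $q$ rows on $Q$. Dynamic programming \cite{BHKK} tabulates both in time
$\nO\big(m\binsum nq\big)$, and
\[
 \per A\;=\;\sum_Pf(P)\sum_{Q:\,Q\cap P=\emptyset}g(Q)\;.
\]
It remains to multiply $g$ by the $\binom np\times\binom nq$ disjointness
matrix. Let $K(n)\ge1$ be least such that this takes at most
$K(n)\max\{\binom np,\binom nq\}$ additions for all $p,q$ with $p+q\le m$.
Clearly $K(1)=1$.

Split $[n]$ into two halves and let $K'$ be the larger of their two values of
$K$. Fixing how many elements of $P$ and of $Q$ lie in the first half selects
a block of the matrix. The block is a Kronecker product $B_1\otimes B_2$ of
disjointness matrices, where $B_i$ has size $r_i\times c_i$, say. We apply
one factor at a time, as in Yates's algorithm \cite{Yates}, but choose the
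order separately for each block. The two orders give intermediate vectors of
lengths $r_1c_2$ and $c_1r_2$, and the shorter has length at most
$\max\{r_1r_2,c_1c_2\}$. So the block can be applied, and the result added to
the output, with $(2K'+1)(r_1r_2+c_1c_2)$ additions. Over all blocks,
$r_1r_2+c_1c_2$ sums to at most $(q+1)\binom np+(p+1)\binom nq$. Hence
$K(n)\le3(m+2)K'$, which gives $K(n)=n^{\nO(\log m)}$ and proves
Theorem~\ref{thm:main}(i).

\medskip

In rings, we reduce the permanent to sums of the following kind. A
{\em network} over the alphabet $[N]$ is a multigraph on the vertices
$1,2,\ldots,d$, without loops or isolated vertices, together with a table
$F_u$ for each vertex $u$. The table assigns a ring element to each labelling
of the edges at $u$ by elements of $[N]$. The {\em value} of the network is
the sum of the ordered products $F_1F_2\cdots F_d$ over all labellings of the
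edges.

\begin{thm}\label{thm:network}
For every $0<\eta\le1/10$ there is an $N\ge2$ such that, in any ring, the
value of a network over $[N]$ with $d$ vertices, $k$ edges, and maximum
degree $b$ can be computed in time
$\nO\big(N^{(2\gamma+\eta)k+7b+d^4}\big)$. The hidden constant depends only
on $\eta$.
\end{thm}

Let us derive Theorem~\ref{thm:main}(ii) from this. We may assume
$\epsilon\le1/10$. Take $\eta\doteq\epsilon$ and
$d\doteq\lceil14/\epsilon\rceil$. Write $\rho\doteq n/m$ and note that
\begin{equation}\label{eq:binom}
 \binom ni\;\le\;\rho^i\,\frac{m^i}{i!}\;\le\;\eu^m\rho^i
 \qquad\text{for all }i\ge0\;.
\end{equation}
Cut the rows into $d$ consecutive blocks, possibly empty, of sizes
$m_u\le m/d+1$. For a set $S$ of $m_u$ columns, let $f_u(S)$ be the permanent
of block $u$ on $S$, and put $\hat f_u(X)\doteq\sum_{S\supseteq X}f_u(S)$.
By (\ref{eq:binom}), these values can be tabulated in time
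$2^{\nO(m)}\rho^{m/d+1}$. The permanent of $A$ is the sum of
$f_1(S_1)\cdots f_d(S_d)$ over all pairwise disjoint $S_1,\ldots,S_d$.

We remove the disjointness condition by an expansion in the spirit of the
Binet--Minc formula \cite{Minc}. For $E\subseteq[d]$, let $\mu(E)$ be the sum
of $(-1)^{|W|}$ over all matchings $W$ in $E$, that is, over all sets of
disjoint pairs of elements of $E$. For $|E|=0,1,2$ we have $\mu(E)=1,1,0$.
So $\mathbf 1[\,|E|\le1\,]-\mu(E)$ vanishes for $|E|\le2$, and M\"obius
inversion gives integers $c(E')$ with
\[
 \mathbf 1[\,|E|\le1\,]\;=\;\mu(E)+\sum_{E'\subseteq E,\ |E'|\ge3}c(E')\;.
\]
Apply this to $E=\{u:j\in S_u\}$ for each column $j$, multiply over the
columns, and expand. A term of the expansion chooses a set $Y$ of columns, a
set $E_j\subseteq[d]$ with $|E_j|\ge3$ for each $j\in Y$, and a matching for
each $j\notin Y$. Let $X_{uv}=X_{vu}$ be the set of columns whose matching
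contains $\{u,v\}$, and let $Y_u\doteq\{j\in Y:u\in E_j\}$. A family
$(X_{uv})$ arises in this way exactly when, for every $u$, the sets $X_{uv}$
with $v\ne u$ are disjoint from each other and from $Y$. Put
$F_u\doteq\hat f_u\big(Y_u\cup\bigcup_vX_{uv}\big)$ if this condition holds
at $u$, and $F_u\doteq0$ otherwise. Summing out the sets $S_u$ gives
\begin{equation}\label{eq:expand}
 \per A\;=\;\sum_{Y,\,(E_j)}\ \prod_{j\in Y}c(E_j)
 \sum_{(X_{uv})}(-1)^{\sum_{u<v}|X_{uv}|}\,F_1F_2\cdots F_d\;.
\end{equation}
Only integers have been moved past ring elements.

Fix $Y$, the sets $E_j$, and the sizes $\ell_{uv}\doteq|X_{uv}|$, and let
$y\doteq|Y|$. We may assume $|Y_u|+\sum_v\ell_{uv}\le m_u$ for all $u$, since
otherwise $F_u=0$. In particular, $3y+2\sum_{u<v}\ell_{uv}\le m$. Encode
$X_{uv}$ by the labels of $1+\lfloor\log_N\binom n{\ell_{uv}}\rfloor$
parallel edges between $u$ and $v$, and let the tables vanish on unused
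codes. Up to sign, the inner sum in (\ref{eq:expand}) is now the value of a
network. By (\ref{eq:binom}), its parameters satisfy
\[
 N^k\le2^{\nO(m)}\rho^{(m-3y)/2}\;,\qquad N^b\le2^{\nO(m)}\rho^{m/d+1}\;.
\]
For a given $y$ there are $2^{\nO(m)}\rho^y$ such networks. By
Theorem~\ref{thm:network}, together they take time $2^{\nO(m)}$ times $\rho$
to the power
\[
 y+(\gamma+\eta/2)(m-3y)+7m/d+7\;\le\;(\gamma+\epsilon)m+7\;,
\]
where we used $\gamma>1/3$. Summing over $y$ gives
Theorem~\ref{thm:main}(ii).

\medskip

The proof of Theorem~\ref{thm:network} rests on the following known
decomposition. For an integer array $T(a_1,a_2,a_3,a_4)$, let $\rk_{12}T$ be
its rank over $\QQ$ as a matrix with rows $(a_1,a_2)$ and columns
$(a_3,a_4)$. Define $\rk_{23}T$ likewise, with rows $(a_2,a_3)$.

\begin{thm}[{\cite{Claude}; Gaspers \cite[Lemma 15]{Gaspers}}]\label{thm:cross}
For every $\eta>0$ there are an $N\ge2$ and at most $N^\eta$ arrays
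$T_j\colon[N]^4\to\ZZ$ such that
\[
 \mathbf 1[a_1=a_3]\;\mathbf 1[a_2=a_4]\;=\;\sum_jT_j(a_1,a_2,a_3,a_4)
\]
and $\rk_{12}T_j\cdot\rk_{23}T_j\le N^{2\sqrt2+\eta}$ for every $j$.
\end{thm}

For the left-hand side itself, the product of the two ranks is $N^4$. For
completeness we include a proof, modelled on the four-point function of a
free boson. Take four sets $X_1,X_2,X_3,X_4$ of $h$ commuting variables each,
with typical members $x,y,v,u$, respectively, and one more variable $t$. Put
$y^*\doteq(t-y)/(1-y)$ and $u^*\doteq(1-tu)/(1-u)$. Let $G$ be the product,
over all pairs of variables from different sets, of the corresponding factor
among
\[
 \frac1{1-xv},\quad\frac1{1-yu},\quad
 \frac{1-x/t}{1-x/y^*},\quad\frac{1-x}{1-x/u^*},\quad
 \frac{1-vt}{1-vy^*},\quad\frac{1-v}{1-vu^*}\;.
\]
This is a power series with coefficients in $\ZZ[t,t^{-1}]$, symmetric in
each $X_i$. Let $G_h$ be its part of degree $h$ in each $X_i$, and write
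$t^{2h}G_h=\sum_jT_jt^j$. Let $p(h)$ be the number of partitions of $h$, and
put $N\doteq p(h)$. The $N$ Schur polynomials of degree $h$ form an integral
basis of the symmetric polynomials of that degree. In this basis each $T_j$
is an array $[N]^4\to\ZZ$. At $t=1$ we have $y^*=u^*=1$, so only the first
two kinds of factors remain. The Cauchy identity \cite[Section I.4]{Macdonald}
then shows that the $T_j$ have the required sum.

To bound $\rk_{12}T_j$, substitute $tx$ for each $x$ and $ty$ for each $y$.
This turns $G_h$ into $t^{2h}G_h$. With $\tilde y\doteq(1-y)/(1-ty)$ and
$\tilde u\doteq(1-u)/(1-tu)$, the factors for $(x,y)$ and $(v,u)$ become
$(1-x)/(1-x/\tilde y)$ and $(1-v)/(1-v/\tilde u)$, which contain no negative
powers of $t$. The other four become
\[
 \frac1{1-txv},\quad\frac{1-tx}{1-tx\tilde u},\quad
 \frac{1-tv}{1-t\tilde yv},\quad
 \frac1{1-tyu}=\frac{(1-t\tilde y)(1-t\tilde u)}{(1-t\tilde y\tilde u)(1-t)}\;.
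\]
Their product over all pairs equals $\exp\sum_{i\ge1}t^iL_iR_i/i$, where
\[
 L_i\doteq\sum_xx^i+\sum_y(\tilde y^i-1)\;,\qquad
 R_i\doteq\sum_vv^i+\sum_u(\tilde u^i-1)\;.
\]
Expanding the exponential writes the substituted $G$ as
$\sum_\nu t^{|\nu|}f_\nu g_\nu$, summed over integer partitions $\nu$, with
$f_\nu\in\QQ[[t,X_1,X_2]]$ and $g_\nu\in\QQ[[t,X_3,X_4]]$. Hence $T_j=0$ for
$j<0$, and $\rk_{12}T_j\le(j+1)^2p(j)$ for $j\ge0$.

Next, make the simultaneous substitution $t\mapsto1/t$, $y\mapsto y/t$,
$u\mapsto tu$, and exchange $X_1$ with $X_3$. This inverts $y^*$ and $u^*$,
and therefore permutes the factors of $G$. The scalings of $y$ and $u$ cancel
in $G_h$. So $T_j$ is $T_{4h-j}$ with its first and third indices exchanged.
It follows that only $0\le j\le4h$ occur, and that
$\rk_{23}T_j=\rk_{12}T_{4h-j}$. With $\kappa\doteq\pi\sqrt{2/3}$, we have
$\ln p(j)\le\kappa\sqrt j$ and $\ln p(h)\sim\kappa\sqrt h$
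\cite[Chapter 14]{Apostol}. Since $\sqrt j+\sqrt{4h-j}\le2\sqrt{2h}$, any
sufficiently large $h$ proves Theorem~\ref{thm:cross}.

\medskip

We now prove Theorem~\ref{thm:network}, with the $N$ of
Theorem~\ref{thm:cross}. Place the vertices in order on a circle of
circumference $2k$, so that the arc from each vertex $u$ to the next has
length $\deg u$. Then the vertices on any arc of length $\ell$ have total
degree at most $\ell+b$. Draw the edges as straight chords.

Rotate the picture so that at most $k/2$ edges have positive slope and at
most $k/2$ have negative slope; horizontal and vertical edges count as
neither. Such a rotation exists. Indeed, the angles with more than $k/2$
positive slopes and those with more than $k/2$ negative slopes form two
disjoint open sets, which a quarter turn exchanges. By connectedness they
cannot cover all angles.

Call the set of all edges between two given vertices a {\em bundle}. For each
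bundle $B$ of positive slope and each bundle $B'$ of negative slope, form
$\lfloor2|B||B'|/k\rfloor$ pairs, each with one edge from $B$ and one from
$B'$. By the choice of rotation, no bundle is asked for more edges than it
has, so all pairs can be taken disjoint. Keep only the pairs whose chords
cross in the interior of the disc.

Give the two ends of every edge separate labels, and insert into the sum the
indicator that they are equal. For each kept pair, number its four ends in
cyclic order and expand its two indicators by Theorem~\ref{thm:cross},
omitting any zero arrays. The value of the network becomes a sum of at most
$N^{\eta k/2}$ expressions
\begin{equation}\label{eq:term}
 \sum_aC(a)\,F_1F_2\cdots F_d\;,
\end{equation}
where $a$ ranges over the labellings of the ends. The integer array $C$ is a
product of {\em factors} on disjoint sets of ends: one array $T_j$ for each
kept pair, and one identity matrix for each remaining edge. We evaluate each
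expression separately.

For a set $I$ of cyclically consecutive vertices, let $e(I)$ be the number of
edges leaving $I$. Let $R(I)$ be the rank of $C$ as a matrix whose rows are
indexed by the labels at $I$; this is the product of the corresponding ranks
of the factors. The set $I$ contains cyclically consecutive ends of each kept
pair. Hence a factor has rank at most $N^i$ if $i$ of its edges leave $I$.

Now take a horizontal and a vertical line, both avoiding the vertices. Let
$I$ be the set of vertices above the first, and $J$ the set to the right of
the second. We claim that
\begin{equation}\label{eq:two}
 \log_N\big(R(I)R(J)\big)\;\le\;(4\gamma+\eta/2)\,k+2b+2d^4\;.
\end{equation}

The lines cut the plane into quadrants NE, NW, SW, and SE. Suppose that $x_+$
edges join NE to SW, that $x_-$ edges join NW to SE, and that $z$ edges join
adjacent quadrants. Then $e(I)+e(J)=2x_++2x_-+z$. Moreover, $2x_++z$ is at
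most the total degree in NE and SW, and $2x_-+z$ is at most the total degree
in NW and SE. With $x\doteq\min\{x_+,x_-\}$, we first show that
\begin{equation}\label{eq:plain}
 e(I)+e(J)\;\le\;k+2b+2x\;.
\end{equation}
Suppose the lines meet in the disc. As they are perpendicular, each two
opposite arcs that they cut off have total length $k$. Both total degrees are
then at most $k+2b$, and (\ref{eq:plain}) follows. Suppose instead that they
meet outside the disc. By reflection we may assume that the meeting point has
nonnegative coordinates relative to the centre. Then NE misses the disc, so
$x_+=0$. The circle meets NW and SE in two disjoint arcs, possibly empty,
each at most a half circle and centred a quarter turn apart. Their total
length is at most $k$, so $2x_-+z\le k+2b$, and (\ref{eq:plain}) holds again.

The $x_+$ edges form a union of bundles of positive slope, and the $x_-$
edges a union of bundles of negative slope. So at least
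$2x_+x_-/k-d^4\ge2x^2/k-d^4$ of our pairs have one edge of each kind. Such a
pair has an end in every quadrant. Its chords therefore cross, it was kept,
and $I$ and $J$ split its ends in the two ways that appear in
Theorem~\ref{thm:cross}. It contributes $4$ to $e(I)+e(J)$, but at most
$2\sqrt2+\eta$ to the left side of (\ref{eq:two}). With
$g\doteq4-2\sqrt2-\eta$, which lies between $1$ and $2$, that left side is
thus at most
\[
 k+2b+2x-g\,\Big(\frac{2x^2}k-d^4\Big)
 \;\le\;\Big(1+\frac1{2g}\Big)k+2b+2d^4\;.
\]
Since $1+1/(2g)\le(10+\sqrt2)/8+\eta/2=4\gamma+\eta/2$, this proves
(\ref{eq:two}).

The two lines were chosen independently, so (\ref{eq:two}) bounds the product
of the largest $R(I)$ and the largest $R(J)$. One of these two maxima, say
the first, is therefore at most
\[
 R\;\doteq\;N^{(2\gamma+\eta/4)k+b+d^4}\;.
\]
Moving the horizontal line downwards gives sets
$\emptyset=I_0\subset I_1\subset\cdots\subset I_r=[d]$ with $R(I_i)\le R$.
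Step $i$ adds one or two vertices. Let $a_i$ denote the labels of the at most
$2b$ ends at these vertices.

We factor $C$ along this chain, as in Nisan's construction \cite{Nisan}.
Consider one factor. Let $\Lambda_i$ be the lattice generated by the arrays
obtained from it by fixing, in all possible ways, its labels at $I_i$. The
rank of $\Lambda_i$ is the contribution of the factor to $R(I_i)$. Fixing
$a_i$ maps $\Lambda_{i-1}$ linearly into $\Lambda_i$. In lattice bases this
map is an integer matrix, which we take to be the identity if the factor has
no end in step $i$. Use the factor itself as the basis of $\Lambda_0$, and
absorb the generator of $\Lambda_r\subseteq\ZZ$ into the last step in which
the factor has an end. Then each entry of the factor is the product of its
matrices. Kronecker products over all factors give
\[
 C(a)\;=\;M_1(a_1)\,M_2(a_2)\cdots M_r(a_r)\;,
\]
where $M_i(a_i)$ is an integer matrix of size $R(I_{i-1})\times R(I_i)$. At
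most $2b$ of its Kronecker factors differ from the identity, and each has at
most $N^2$ rows and columns. So $M_i(a_i)$ has at most $RN^{4b}$ nonzero
entries, each of $\nO(b)$ bits.

It remains to respect the order of multiplication. Let vertex $1$ be added in
step $s$. For $i<s$ the set $I_i$ is an ordinary interval of
$\{2,\ldots,d\}$, and for $i\ge s$ its complement is. For these two ranges of
$i$, respectively, define the row and column vectors
\begin{align*}
 \phi_i&\doteq\sum_{a_1,\ldots,a_i}M_1(a_1)\cdots M_i(a_i)
 \prod_{u\in I_i}F_u\;,\\
 \psi_i&\doteq\sum_{a_{i+1},\ldots,a_r}M_{i+1}(a_{i+1})\cdots M_r(a_r)
 \prod_{u\notin I_i}F_u\;,
\end{align*}
with the products taken in increasing order of $u$. To obtain $\phi_i$, form
$\phi_{i-1}M_i(a_i)$ for each $a_i$, multiply its entries by the new table
values, and add up the results. Each new table value goes on the left or on
the right, according to where its vertex lies relative to the interval
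$I_{i-1}$. In the same way we obtain $\psi_{i-1}$ from $\psi_i$. Finally,
(\ref{eq:term}) is a sum over $a_s$ and over the nonzero entries
$(\alpha,\beta)$ of $M_s(a_s)$. Each summand is that entry times the product
of $\phi_{s-1}(\alpha)$, $\psi_s(\beta)$, and the table values of step $s$,
arranged in the order of their vertices.

A step has at most $N^{2b}$ values of $a_i$, and multiplying by a matrix
entry takes $\nO(b)$ additions and subtractions. So one expression
(\ref{eq:term}) costs $\nO(db\,RN^{6b})$ operations. There are at most
$N^{\eta k/2}$ expressions, and $db\le2k^2=\nO(N^{\eta k/4})$. This proves
Theorem~\ref{thm:network}, and with it Theorem~\ref{thm:main}.

\medskip

For the lower bound we use the Euclidean pricing theorem of OpenAI, which we
quote from Raz in the planar case. Fix a field. A {\em placed tensor} is an
array over the field with each index assigned to a point of the plane. For a
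finite set $S$ of points, let $\delta(S)$ be half the perimeter of its convex
hull; for two points this is their distance. Logarithms are to base $2$.

\begin{thm}[{OpenAI; see Raz \cite[Theorem 2]{Raz}}]\label{thm:price}
There is a function $H$ on placed tensors, real on nonzero tensors and
$-\infty$ on zero, with the following properties.
\begin{enumerate}
\item[(a)] $H(T\otimes T')=H(T)+H(T')$.
\item[(b)] Applying a linear map jointly to the indices at one point does not
increase $H$.
\item[(c)] If a tensor has one index at each point of $S$, ranging over
$[q]$, and is the indicator that all indices agree, then
$H=\delta(S)\log q$.
\item[(d)] If $T_1,\ldots,T_r$ have the same format and the same placement on
$S$, then $H(\sum_iT_i)\le\max_iH(T_i)+\delta(S)\log r$.
\end{enumerate}
\end{thm}

Suppose a circuit with $s$ product gates computes the permanent. Let
$k\doteq\lfloor m/2\rfloor$ and $N\doteq\lfloor(n-1)/k\rfloor-1$, so that
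$N\ge n/k-2\ge n/m$. For each $i\in[k]$, reserve $N+1$ columns for the rows
$i$ and $k+i$. If $m$ is odd, give the last row an entry $1$ in a column of
its own. Set all other entries to $0$. The circuit now computes a homogeneous
polynomial of degree $2k$. View its coefficients as a tensor with one index
for each position in a word. This tensor is a product of $k$ matrices, the
$i$th of which joins positions $i$ and $k+i$ and indicates that two of $N+1$
columns differ. Each matrix has rank at least $N$. So linear maps on the
single indices turn the tensor into
\[
 T\;\doteq\;\prod_{i=1}^k\mathbf 1[a_i=a_{k+i}]\;,\qquad
 a_1,\ldots,a_{2k}\in[N]\;.
\]
Following Raz, place its indices in order at equally spaced points
$y_1,\ldots,y_{2k}$ of the unit circle. By (a) and (c), $H(T)=2k\log N$.

Next we decompose $T$ by a three-part version of the argument of Hrube\v{s},
Wigderson, and Yehudayoff \cite{HWY}. Write $P_{v,i}$ for the part of degree
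$i$ of the polynomial at gate $v$. Every such part of degree greater than $k$
is a sum of terms $h\,P_{v,i}P_{w,j}\,h'$, where $v$ and $w$ are the left and
right inputs of a product gate, $i,j\le k<i+j$, and $h,h'$ are homogeneous.
This follows by induction over the circuit. At inputs and sum gates it is
immediate. At a product gate, each term $P_{v,i}P_{w,j}$ either has the
required form or has a factor of degree greater than $k$, to which the
hypothesis applies. At the output, collect the terms with the same $i$, $j$,
and $\deg h$, and among them those with the same product gate. This writes
$T$ as a sum of at most $m^3$ tensors. For each of them, say $T'$, the points
$y_j$ are divided into three arcs of at most $k$ points each, and $T'$ is a
sum of at most $s$ products of one tensor on each arc. If some arc has
exactly $k$ points, merge the other two.

Choose for each arc an auxiliary point inside the circle, all distinct, and
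let $w_j$ be the point chosen for the arc containing $y_j$. Join each $y_j$
to $w_j$ by an $N\times N$ identity matrix, and let the auxiliary points
share one index in $[s]$. Linear maps at the auxiliary points turn this
tensor into $T'$. Let $\tau$ be the value of $\delta$ on the auxiliary
points. By (a)--(c) and the inequality
$|y_j-w_j|\le1-\langle y_j,w_j\rangle+|w_j|^2/2$, we get
\begin{equation}\label{eq:price}
 H(T')\;\le\;\Big(2k-\sum_j\langle y_j,w_j\rangle
 +\frac12\sum_j|w_j|^2\Big)\log N+\tau\log s\;.
\end{equation}

For an arc with $\ell$ points, put $\beta\doteq\pi\ell/(2k)$; these angles
sum to $\pi$. The sum of the points of the arc is directed towards its middle
and has length $\sin\beta/\sin(\pi/(2k))\ge(2k/\pi)\sin\beta$. We put the
auxiliary point in this direction. If there are three arcs, all angles are
below $\pi/2$, and we use the distance $\lambda/\cos\beta$ from the centre,
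for a common $\lambda>0$. The auxiliary points are then the corners of a
triangle circumscribed about a circle of radius $\lambda$, so
$\tau=\lambda\sum\tan\beta$. If there are two arcs, we use the distance
$\tau/2$. In both cases
\[
 \sum_j\langle y_j,w_j\rangle\;\ge\;\frac{2k}\pi\,\tau\;.
\]
Also $|w_j|\le\tau$, since the convex hull of the auxiliary points contains
the centre and has diameter at most $\tau$. Scale so that
$\tau=1/(2\sqrt k)$. Combining (\ref{eq:price}) with (d), where
$\delta(S)\le\pi$, and with $H(T)=2k\log N$ gives
\[
 \log s\;\ge\;\Big(\frac{2k}\pi-\frac{\sqrt k}2\Big)\log N
 -6\pi\sqrt k\,\log m\;.
\]
The coefficient of $\log N$ is positive and at least $m/\pi-\sqrt m$, so
Theorem~\ref{thm:lower} follows.

\medskip

We close with what these bounds say about the order of multiplication. A
branching program that multiplies the rows from left to right cannot beat
meeting in the middle: by Nisan's theorem \cite{Nisan}, its size over $\QQ$
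is at least $\binom n{\lfloor m/2\rfloor}$, the rank of the disjointness
matrix. Theorem~\ref{thm:main}(ii) escapes this bound by associativity alone,
since different terms grow their products outwards from different rows.
Theorem~\ref{thm:lower} limits what can be gained without commutativity. We
have not determined where between $1/\pi$ and $\gamma$ the true constant
lies, and our methods give no improvement for square matrices or in the
commutative cases.

\end{document}
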